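# The Price of Information in PAC Learning from Strategic Noisy Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner who buys labeled examples by auction from annotators with private noise rates. The learner has no ground truth and cannot request a second label for an instance, but payments may depend on the delivered examples. We show that the power of such payments is decided by the *star number* $s$ of the concept class. If $s$ is finite, every purchasing rule whose contracts have size at least $\tilde O(sd)$, where $d$ is the VC dimension, can be implemented in dominant strategies. The payments are non-negative and leave exactly zero information rent. If $s$ is infinite, as it is for intervals and halfspaces, no bounded dominant strategy mechanism can give an annotator more work for being more accurate, and the resulting loss can be an arbitrarily large factor. In ex post Nash equilibrium, every VC class can be learned at the complete information cost plus $\tilde O(d)$ labels. Finally, when both costs and noise rates are private and $s$ is finite, we give an exactly dominant strategy auction that asymptotically pays no more than the second score auction with public noise rates.

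## 1 Background

A buyer of training data wants to hire the annotator who supplies the most information per unit cost. The annotators know their accuracy and the buyer does not. [Garg et al., 2012] formulated this problem for PAC learning under random classification noise [Angluin and Laird, 1988]. They proposed to elicit the noise rates by an auction, and called the extra expense the *price of information*.

In their auctions, payments depend on bids alone. Following [Myerson, 1981], they showed that truthfulness then forces an annotator's workload to be non-decreasing in her noise rate. Their near-optimal mechanism needs a prior, a known relation between cost and noise, and a regularity condition under which noisier annotators are always the better buy. When accurate annotators are the better buy, monotonicity prevents the learner from selecting them, as in the adverse selection model of [Manelli and Vincent, 1995].

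The purchased examples carry evidence about their own noise rate, so it is natural to ask whether these losses are necessary. Three lines of work bear on this question.

1. *Surplus extraction.* Signals correlated with private types can remove information rents [Riordan and Sappington, 1988], [Crémer and McLean, 1988], [McAfee and Reny, 1992]. For limited liability, see [Danau and Vinella, 2018]. These results use the law of the signal given the type. Here that law depends on an unknown concept and an unknown distribution. [Ramdas, 2026] studies nuisance parameters in principal–agent testing.

2. *Elicitation without verification.* [Cai et al., 2015] induce optimal effort at zero rent for certain regression estimators, with known effort-to-accuracy functions. Peer prediction usually compares answers to shared tasks, e.g. [Kong, 2020]. [Liu and Chen, 2017] replace shared tasks by a classifier trained on the peers' data. These works concern effort and the reporting of labels, rather than selection among private types.

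3. *Procurement with verification.* The closest work is [Hu et al., 2026], set in a parameter estimation model with private cost and private quality. They add a statistical test to a second score auction, and prove that nearly truthful bids are approximately optimal for large samples.

We ask for exact truthfulness at a finite sample size, for every target concept and every distribution. Our contributions are as follows.

- **A dichotomy for dominant strategies** (Theorems 3 and 4). With finite star number, every rule with sufficiently large contracts is implementable at zero rent. With infinite star number, the examples do not enlarge the set of implementable rules at all.
- **The price of information** (Theorem 5). With finite star number, a prior-free dominant strategy auction pays the complete information optimum, up to one label. With infinite star number, dominant strategies can lose an arbitrarily large factor, while ex post Nash implementation loses only $\tilde O(d)$ labels.
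- **Private costs** (Theorem 6). With finite star number, we attain the public-quality second score benchmark up to a vanishing relative error, with truth an exactly dominant strategy.

The star number was introduced by [Hanneke and Yang, 2015] to characterize active learning. We know of no earlier use of it in mechanism design.

## 2 PAC Learning and Audits

Let $\mathscr C$ be a class of at least two concepts $\mathscr X\to\{\pm1\}$, with VC dimension $d<\infty$. We make the usual measurability assumptions. A *problem instance* is a target in $\mathscr C$ together with a distribution $D$ on $\mathscr X$. Each call to annotator $i\in\{1,\dots,n\}$ returns a fresh point $x\sim D$ and its target label, flipped independently with probability $\eta_i\in I=[0,\bar\eta]$. Here $0<\bar\eta<1/2$ is fixed.

An *annotation plan* $(m_1,\dots,m_n)$ lists the numbers of examples bought. As in [Garg et al., 2012], the PAC requirement is expressed by a linear constraint:
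$$\sum_i m_i\,\psi(\eta_i)\ge K,\qquad \psi(\eta)=(1-2\eta)^2. \tag{1}$$
Our auctions meet (1) with a single annotator. Minimizing disagreements on her examples is then an $(\epsilon,\delta)$-PAC learner for a suitable $K=O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ [Massart and Nédélec, 2006].

A **star** of size $S$ consists of points $x_1,\dots,x_S$ and concepts $h_0,\dots,h_S\in\mathscr C$ such that, on these points, $h_j$ differs from $h_0$ exactly at $x_j$. The **star number** $s\ge d$ is the supremum of the sizes of stars. It is:

- $2$ for thresholds, and at most $|\mathscr C|-1$ for a finite class;
- $p$ for parities on $p$ bits, and $2^p$ for conjunctions on $p$ bits (including the empty concept);
- infinite for intervals, and for halfspaces in dimension at least two.

### 2.1 Audits

Fix $b_0>0$. Throughout, $C$ denotes a constant that may change from line to line. It depends only on $\bar\eta$, on $b_0$ and, in Section 3, on the cost function.

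Let $r\in I$, $|b|\le b_0$ and $\Lambda\ge1$. A statistic $\Pi$ of the delivered examples is an **$(r,b,\Lambda)$-audit** of an annotator if $0\le\Pi\le C$ and, for every problem instance and every value $\eta\in I$ of her true noise rate,
$$\mathbb E\,\Pi\le \exp\big(b(\eta-r)-\Lambda(\eta-r)^2\big),\quad\text{with equality at }\eta=r. \tag{2}$$
The parameter $r$ will be her bid. Audits are useful for the following reason. Suppose $\Phi>0$ on $I$, the derivative $(\log\Phi)'$ is $2\Lambda$-Lipschitz, and $b=(\log\Phi)'(r)$. Then Taylor's theorem gives
$$\mathbb E[\Phi(r)\Pi]\le\Phi(\eta),\quad\text{with equality at }\eta=r. \tag{3}$$
So the learner can pay a truthful annotator $\Phi(\eta)$ in expectation, and a liar no more, without knowing $\eta$.

Unbiased estimates of $\eta$, such as gold labels would provide, yield audits directly.

**Lemma 1** *Let $R\ge1$ and $\ell=\lceil4R^2\Lambda+4R|b|\rceil$. There is a function $\Pi$ on $[r-R,r+R]^{\ell^2}$, with values in $[2^{-\ell},e^{R|b|+1}]$, whose expectation on independent inputs of mean $\eta$ is*
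$$f(\eta)=\Big(1+\frac{b(\eta-r)-\Lambda(\eta-r)^2}{\ell}\Big)^{\ell}.$$
*In particular, (2) holds.*

**Proof:** Subtract $r$ from the inputs and split them into $\ell$ groups of size $\ell$. For a group $W_1,\dots,W_\ell$, let $\bar W$ be its average, and let $Q$ be the average of $W_uW_v$ over $u\ne v$. Then $-R^2/(\ell-1)\le Q\le R^2$. Hence
$$\tfrac12\le 1+(b\bar W-\Lambda Q)/\ell\le1+(R|b|+1)/\ell .$$
Let $\Pi$ be the product of these factors over the groups. The factors are independent, $\mathbb E\bar W=\eta-r$, and $\mathbb EQ=(\eta-r)^2$. Q.E.D.

To do without gold labels, we work on the cube $\{\pm1\}^m$ with the Hamming distance. Write $v^j$ for $v$ with coordinate $j$ flipped, and $\|\cdot\|$ for the supremum norm. Let $T_\eta\phi(v)=\mathbb E\,\phi(y)$, where $y$ is obtained from $v$ by flipping coordinates independently with probability $\eta$. Differentiating one coordinate at a time gives
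$$(1-2\eta)\,\partial_\eta T_\eta\phi(v)=\sum_{j=1}^m\big(T_\eta\phi(v^j)-T_\eta\phi(v)\big). \tag{4}$$

The next lemma turns approximate identities into exact ones. Its halving argument is adapted from work on population recovery [Wigderson and Yehudayoff, 2012].

**Lemma 2** *Let $\emptyset\ne V\subseteq\{\pm1\}^m$, $g:V\to\mathbb R$ and $r\in I$. There is a function $\phi$ on the cube with $T_r\phi=g$ on $V$ and*
$$\|\phi\|\le\big(3m/(1-2r)\big)^{\log_2|V|}\,\|g\| .$$

**Proof:** We claim that $g$ agrees on $V$ with a linear combination of conjunctions of at most $\log_2|V|$ literals, with coefficients of absolute sum at most $(3m)^{\log_2|V|}\|g\|$. We use induction on $|V|$, the case $|V|=1$ being clear.

Let $u$ be a coordinatewise majority vector of $V$. Each set $V_j=\{v\in V:v_j\ne u_j\}$ has size at most $|V|/2$. Put $g_0=g(u)$ if $u\in V$, and $g_0=0$ otherwise. For $v\in V_j$, let $g_j(v)=g(v)-g_0$ if $j$ is the first coordinate where $v$ and $u$ differ, and $g_j(v)=0$ otherwise. On $V$ we have
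$$g(v)=g_0+\sum_j\mathbf 1[v_j\ne u_j]\,g_j(v),\qquad\|g_j\|\le2\|g\|.$$
Applying the induction hypothesis to each nonempty $V_j$ proves the claim, since $1+2m\le3m$.

Now replace each literal $(1\pm v_j)/2$ by $(1\pm y_j/(1-2r))/2$, after merging repeated literals and dropping contradictory conjunctions. The replacement is unbiased for the literal and has absolute value at most $1/(1-2r)$. Independence of the coordinates finishes the proof. Q.E.D.

By Sauer's lemma, $\mathscr C$ induces at most $(m+1)^d$ label vectors on any $m$ points. For $m\ge 2$ and all sets of size at most $(m+1)^{d+1}$, the factor in Lemma 2 is at most
$$\Gamma_m=\exp(Cd\log^2m).$$

### 2.2 Auditing an annotator by her own examples

**Theorem 1** *If $s<\infty$, there is an $(r,b,\Lambda)$-audit that uses only*
$$m_0(\Lambda)=\big\lceil C\big(sd\log^2(2s\Lambda)+s\Lambda+\Lambda^2\big)\big\rceil$$
*examples, all from the audited annotator.*

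We prove this conditionally on the sample points $x_1,\dots,x_m$. Let $V$ be the set of label vectors that $\mathscr C$ induces on them. For $v\in V$, let $U_\rho(v)$ be the set of coordinates at which $v$ differs from some $w\in V$ within distance $\rho$ of $v$.

**Lemma 3** *We have $|U_\rho(v)|\le s\rho$. If $m>2s$, each $v\in V$ has a neighbor $v^*\notin V$ that is adjacent to no other element of $V$.*

**Proof:** Choose a minimal family of vectors $w\in V$, within distance $\rho$ of $v$, whose differences from $v$ cover $U_\rho(v)$. By minimality, each member differs from $v$ at some coordinate where no other member does. These coordinates form a star. So the family has at most $s$ members, and $|U_\rho(v)|\le s\rho$.

For the second claim, take $v^*=v^j$ with $j\notin U_2(v)$. If $v^j$, or a neighbor of it other than $v$, belonged to $V$, then $j$ would belong to $U_2(v)$. Q.E.D.

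**Proof of Theorem 1:** Use Lemma 1 with $R=1$ and with $\Lambda+1$ in place of $\Lambda$. This defines $\ell\le C\Lambda$ and the polynomial $f$. Writing $\Delta=\eta-r$, we have $f(r)=1$ and
$$f(\eta)\le e^{b\Delta-\Lambda\Delta^2}-\tfrac12e^{-b_0-\Lambda}\Delta^2. \tag{5}$$
Let $m=m_0(\Lambda)$ and $\rho=\lceil C_1(d\log^2m+\Lambda)\rceil$, where the constant $C_1$ is chosen in Step 3. Since $d\le s$, the constant in $m_0$ can then be taken large enough that $m\ge4(s\rho+\ell^2)$.

*Step 1: An approximate audit.* As in selective classification [El-Yaniv and Wiener, 2010], we trust only those predictions on which all plausible concepts agree.

Let $y$ be the delivered labels. Choose a uniformly random set $A$ of coordinates, and let $\hat v\in V$ minimize the number of disagreements with $y$ on $A$, breaking ties in a fixed order. Take the first $\ell^2$ coordinates outside $A\cup U_\rho(\hat v)$, and apply the function of Lemma 1 to the bits $\mathbf 1[y_j\ne\hat v_j]$ on these coordinates. If there are too few coordinates, return $1$. Let $\Pi_0(y)$ be the average of the result over $A$. Then $2^{-\ell}\le\Pi_0\le e^{b_0+1}$.

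Let $v$ be the true label vector and put $\lambda=\frac12+\sqrt{\bar\eta(1-\bar\eta)}<1$. Suppose $w$ differs from $v$ in $a$ coordinates of $A$. By the Chernoff bound, the probability that $w$ has no more disagreements on $A$ than $v$ is at most $(2\sqrt{\eta(1-\eta)})^a$. Averaging over $A$ gives at most $\lambda^{\operatorname{dist}(v,w)}$. A union bound and Hoeffding's inequality now show that the event
$$\mathcal E=\{\operatorname{dist}(\hat v,v)\le\rho,\ |A|\le3m/4\}$$
fails with probability at most $\beta=(m+1)^d\lambda^\rho+e^{-m/8}$.

The event $\mathcal E$ is determined by $A$ and the labels in $A$. On $\mathcal E$, Lemma 3 leaves at least $m/4-s\rho\ge\ell^2$ available coordinates, and $\hat v=v$ on all of them. Conditionally, the chosen bits are therefore independent Bernoulli$(\eta)$ variables. Hence the bias
$$e_v(\eta)=T_\eta\Pi_0(v)-f(\eta)$$
satisfies $|e_v|\le C\beta$ on $I$.

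The bias is a polynomial of degree at most $m$. Markov's inequality for such polynomials states that $\|p'\|\le(2m^2/\bar\eta)\|p\|$ on $I$. Thus $|e_v'|\le Cm^2\beta$.

*Step 2: Removing the bias and its derivative at $r$.* Let $V^+$ consist of $V$ and all its neighbors. Define $g$ on $V^+$ as follows. Put $g(v)=e_v(r)$ for $v\in V$. Put $g=0$ at the points of $V^+\setminus V$ that are not of the form $v^*$. Choose $g(v^*)$ so that
$$\sum_j\big(g(v^j)-g(v)\big)=(1-2r)\,e_v'(r).$$
By Lemma 3, $g(v^*)$ occurs only in the equation for $v$, so these choices are compatible. Also $\|g\|\le Cm^2\beta$.

Lemma 2 gives a function $\chi$ with $T_r\chi=g$ on $V^+$ and $\|\chi\|\le Cm^2\Gamma_m\beta$. By (4), for every $v\in V$ the function $\eta\mapsto T_\eta\chi(v)$ has the same value and derivative at $r$ as $e_v$.

*Step 3: The exact audit.* Set $\Pi=\Pi_0-\chi$. The polynomial $T_\eta\Pi(v)-f(\eta)$ has a double zero at $r$, and is bounded by $Cm^2\Gamma_m\beta$ on $I$. Applying Markov's inequality twice gives
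$$|T_\eta\Pi(v)-f(\eta)|\le Cm^6\Gamma_m\beta\,\Delta^2 .$$
Since $\rho\le m$, a sufficiently large $C_1$ makes both $\|\chi\|$ and $Cm^6\Gamma_m\beta$ at most $\min\{2^{-\ell},\frac12e^{-b_0-\Lambda}\}$. Then $0\le\Pi\le e^{b_0+1}+1$, and (5) gives (2). Q.E.D.

### 2.3 Auditing an annotator against a peer

Suppose now that a second annotator, the *peer*, has a known noise rate $r_0\in I$. Her examples are drawn independently of those of the audited annotator. Even so, they give a bounded and exactly unbiased estimate of the audited noise rate, for every VC class. The construction extends the one-inclusion graph method of [Haussler et al., 1994], using flows in place of orientations.

**Lemma 4** *Let $k=\lceil Cd\log^2(2d)\rceil$, and let $V\subseteq\{\pm1\}^k$ be nonempty with $|V|\le(k+1)^d$. There are functions $F_1,\dots,F_k$ on the cube, bounded by a constant, such that $F_j$ does not depend on coordinate $j$ and*
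$$\frac1k\sum_jv_j\,T_{r_0}F_j(v)=1\qquad\text{for all }v\in V. \tag{6}$$

**Proof:** Regard $y_jF_j(y)$ as a flow from $y$ to $y^j$. Every flow on the cube has this form. Put $\operatorname{div}F(y)=\frac1k\sum_jy_jF_j(y)$. Then (6) is equivalent to $T_{r_0}\operatorname{div}F=1-2r_0$ on $V$.

Let $\omega=(\bar\eta+\frac12)/2$ and $\alpha=(1-H_2(\omega))/2$, where $H_2$ is the binary entropy. Let $\Omega$ be the set of points within distance $\omega k$ of $V$. By the choice of $k$,
$$|\Omega|\le|V|\,2^{H_2(\omega)k}\le2^{(1-\alpha)k}.$$
The edge isoperimetric inequality [Harper, 1964] states that at least $|A|(k-\log_2|A|)$ edges leave any nonempty set $A$. For $A\subseteq\Omega$, this is at least $\alpha k|A|$.

Prescribed net outflows summing to zero are realized by a flow whenever the net outflow required across each cut is at most its capacity [Gale, 1957]. Given a function $\phi$ on the cube, contract the complement of $\Omega$ to one vertex. Give each edge capacity $\|\phi\|/\alpha$, and prescribe outflow $k\phi(y)$ at each $y\in\Omega$. The cut condition holds, so there is a flow $F^\phi$ with
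$$\|F^\phi\|\le\|\phi\|/\alpha,\qquad \operatorname{div}F^\phi=\phi\ \text{ on }\Omega.$$
Hoeffding's inequality bounds the probability that a noisy copy of $v\in V$ leaves $\Omega$. Hence, on $V$,
$$|T_{r_0}\operatorname{div}F^\phi-T_{r_0}\phi|\le\zeta\|\phi\|,\qquad\zeta=(1+1/\alpha)\,e^{-2(\omega-\bar\eta)^2k}.$$
The choice of $k$ also ensures $\zeta\Gamma_k\le1/2$.

Start with the flow for the constant function $\phi=1-2r_0$. Its residual $e=1-2r_0-T_{r_0}\operatorname{div}F$ on $V$ has norm at most $\zeta$. Given any residual $e$, Lemma 2 provides $\phi$ with $T_{r_0}\phi=e$ on $V$ and $\|\phi\|\le\Gamma_k\|e\|$. Adding $F^\phi$ changes the flow by at most $\Gamma_k\|e\|/\alpha$, and at least halves the norm of the residual. Iterating gives a limit flow with zero residual and norm at most $(1+2\zeta\Gamma_k)/\alpha\le2/\alpha$. Q.E.D.

**Theorem 2** *For every VC class there is an $(r,b,\Lambda)$-audit that uses at most*
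$$m_1(\Lambda)=\lceil C\Lambda^2d\log^2(2d)\rceil$$
*examples from each of the audited annotator and a peer of known noise rate.*

**Proof:** Take $k-1$ examples from the peer, and insert one example from the audited annotator at a uniformly random position $J$. The points are i.i.d., so $J$ is independent of the resulting sequence of points. Apply Lemma 4 to the label vectors induced on this sequence, and let $v$ be the true one. Conditionally on the points,
$$\mathbb E[y_JF_J(y)]=(1-2\eta)\cdot\frac1k\sum_jv_jT_{r_0}F_j(v)=1-2\eta .$$
So $(1-y_JF_J(y))/2$ has mean $\eta$ and is bounded by a constant. Apply Lemma 1 to independent copies of it. Q.E.D.

## 3 Cost Optimal Mechanism Design with Audits

### 3.1 Procurement Auction Model

We consider two type spaces.

- In the **known cost model** of [Garg et al., 2012], a type is a noise rate $\eta\in I$, and one label costs the annotator $c(\eta)$. We assume that $c$ is positive and $C^2$, with $c'<0$.
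- In the **private cost model**, a type is an arbitrary pair $(c_i,\eta_i)\in(0,c_{\max}]\times I$.

Each annotator bids a type. The mechanism chooses a plan from the bids, possibly at random, and $a_i$ denotes the expected number of examples bought from $i$. It then makes payments, which may depend on the bids, on its own coins and on all delivered examples. Mechanisms are measurable and bounded: for some finite $M$ and $B$, they buy at most $M$ examples in total and make payments in $[-B,B]$. Utility is expected payment minus expected labeling cost. As in [Garg et al., 2012], annotators are strategic about their bids, and their labels follow their true noise rates.

A mechanism is:

- **dominant strategy incentive compatible (DSIC)** if a truthful bid maximizes each annotator's utility, for every problem instance and all types and bids of the others;
- **ex post incentive compatible (EPIC)** if the same holds whenever the others bid truthfully (this implies Bayesian incentive compatibility for every prior);
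- **individually rational (IR)** if utilities under truthful bidding are non-negative for every type profile and problem instance, and **rent-free** if they are all zero;
- **PAC compatible** if its plan satisfies (1) under truthful bidding.

From now on, $b_0$ is an upper bound on $|(\log\psi)'|$ and, in the known cost model, on $|(\log c)'|$.

### 3.2 Characterization of Incentive Compatibility

In the known cost model, put $\Lambda_0=1+\frac12\|(\log c)''\|$ and
$$m_0=m_0(\Lambda_0)=O(sd\log^2(2s)),\qquad m_1=m_1(\Lambda_0)=O(d\log^2(2d)).$$

**Theorem 3** *Consider any bounded allocation rule in the known cost model.*

*(a) Suppose $s<\infty$ and every nonzero contract has size at least $m_0$. Then there are non-negative payments that make the rule DSIC and rent-free.*

*(b) Suppose every nonzero contract has size at least $m_1$, and the rule never hires exactly one annotator. Then there are non-negative payments that make the rule EPIC and rent-free, even if $s=\infty$.*

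**Proof:** Pay an annotator who bids $r$ and supplies $m>0$ examples the amount $m\,c(r)\,\Pi$, where $\Pi$ is an $(r,(\log c)'(r),\Lambda_0)$-audit. Pay the others nothing.

In (a), use the audit of Theorem 1, which is valid whatever the others do. In (b), use Theorem 2, with another hired annotator as the peer and her bid as $r_0$. This audit is valid whenever the others are truthful.

By (3) with $\Phi=c$, every bid has utility at most zero, and the truthful bid has utility exactly zero. Q.E.D.

By the choice of $\Lambda_0$, a false bid that earns a contract has strictly negative utility.

We now turn to the converse of (a). On a large star, a slight increase in noise has the same first order effect on the data as a slight chance that the target is one of $h_1,\dots,h_S$ rather than $h_0$. A bid that is optimal for every target cannot respond to the latter change. So the only reason for it to respond to the former is the change in cost.

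**Theorem 4** *Consider a DSIC mechanism in either model. Fix the bids of all annotators other than $i$. Let $\theta,\theta'$ be two types of $i$, where $\theta$ has the strictly larger cost per label. Then*
$$a_i(\theta)\le a_i(\theta')+C'\,\frac{BM^3}{s},$$
*where $C'$ depends only on $\bar\eta$, the cost function and the two types. In particular, if $s=\infty$, then $a_i(\theta)\le a_i(\theta')$.*

**Proof:** If the two types have the same noise rate, each bid earns them the same expected payment. Adding their two incentive constraints then proves the claim.

Otherwise, parametrize noise by $\eta(t)=(1-e^{-2t})/2$. The left side of (4) becomes the derivative with respect to $t$. Join the two types by a curve of types indexed by $t\in[t_1,t_2]$, with noise rate $\eta(t)$ and cost per label $\kappa(t)$. In the known cost model, $\kappa(t)=c(\eta(t))$. In the private cost model, take $\kappa$ affine. In both cases $\kappa$ is $C^2$ and $\kappa'$ never vanishes. Write $a(u)$ for the expected workload when $i$ bids the type with index $u$.

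Fix a star of finite size $S$, and let $D$ be uniform on its points. Let $P_j(u,t)$ be the expected payment to $i$ when she bids $u$, the target is $h_j$, and *every* annotator has true noise rate $\eta(t)$. The other bids stay fixed. Put $f_j(u,t)=P_j(u,t)-a(u)\kappa(t)$. By DSIC,
$$U_j(t):=f_j(t,t)=\max_uf_j(u,t),\qquad j=0,\dots,S. \tag{7}$$
Below, $\partial$ denotes differentiation in the second argument. By (4), $|\partial P_j|\le2MB$ and $|\partial^2P_j|\le4M^2B$. So $\partial f_j$ and $\partial^2 f_j$ are bounded uniformly in $u$.

*Step 1: Noise acts like a change of target.* We claim that
$$\partial P_0=\sum_{j=1}^S(P_j-P_0)+e,\qquad|e|\le\frac{3BM^2}{S},\qquad|\partial e|\le\frac{6BM^3}{S}. \tag{8}$$
Condition on the mechanism's coins and on all sample points. Their joint law depends neither on $j$ nor on $t$. The payment is now a function $\phi$ of at most $M$ labels. Let $v$ be the label vector of $h_0$.

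By (4), $\partial P_0$ corresponds to the sum, over sample positions, of the change in $T_{\eta(t)}\phi(v)$ when that position is flipped. The sum in (8) corresponds to the sum, over star points, of the change when all copies of that point are flipped. A point drawn once contributes equally to the two sums, and a point never drawn contributes nothing.

If $Y$ positions hold repeated points, at most $3Y/2$ terms are unmatched. Each is bounded by $2B$ and has $t$-derivative bounded by $4MB$. Since $\mathbb EY\le M^2/S$, (8) follows.

*Step 2: First order conditions at all targets.* By (7), each $U_j$ is Lipschitz, and $U_j'(t)=\partial f_j(t,t)$ at every interior point of differentiability. Define the Lipschitz function $W=\sum_{j\ge1}(U_j-U_0)$, and put $g(t)=\partial f_0(t,t)$. The cost terms cancel in each difference $f_j-f_0$. Therefore (8) and its derivative give
$$g(t)=W(t)+e(t,t)-a(t)\kappa'(t)\quad\text{for every }t, \tag{9}$$
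$$\partial^2f_0(t,t)=W'(t)+\partial e(t,t)-a(t)\kappa''(t)\quad\text{for almost every }t. \tag{10}$$

*Step 3: The second order condition at $h_0$.* Let $L$ bound $|\partial^2f_0|$. By (7),
$$U_0(t')\ge U_0(t)+g(t)(t'-t)-L(t'-t)^2/2 .$$
Adding the same inequality with $t$ and $t'$ exchanged shows that $g(t)+Lt$ is non-decreasing. Hence $g$ is differentiable almost everywhere, and
$$g(t'')-g(t')\ge\int_{t'}^{t''}g'\qquad\text{for all }t'<t''.$$
Since $U_0$ is an integral of $g$, at an interior point where $g$ is differentiable we have
$$U_0(t+h)=U_0(t)+g(t)h+g'(t)h^2/2+o(h^2).$$
Comparing this with $U_0(t+h)\ge f_0(t,t+h)$ gives $g'(t)\ge\partial^2f_0(t,t)$.

Now substitute (9) and (10). The terms in $W$ cancel, because $W$ is Lipschitz. With
$$G(t)=\int_{t_1}^ta\kappa''-a(t)\kappa'(t),\qquad\xi=\frac{6BM^2\big(1+M(t_2-t_1)\big)}{S},$$
we obtain $G(t'')\ge G(t')-\xi$ for all $t'<t''$.

*Step 4: Monotonicity.* The function $\tilde G(t)=\sup_{t'\le t}G(t')$ is non-decreasing and lies within $\xi$ of $G$. Put $q=-1/\kappa'$ and $J(t)=\int_{t_1}^ta\kappa''$. Then $a=q(G-J)$, and $(qJ)'=q'G$ almost everywhere. Integration by parts gives
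$$a(t_2)-a(t_1)=\big[qG\big]_{t_1}^{t_2}-\int_{t_1}^{t_2}q'G=\int_{t_1}^{t_2}q\,d\tilde G+E,$$
where $|E|\le\xi\,(2\|q\|+\int|q'|)$. The last integral is non-negative if $\kappa$ decreases, and non-positive if $\kappa$ increases. This is the claimed bound with $S$ in place of $s$. Take $S=s$, or let $S\to\infty$. Q.E.D.

In the known cost model, every rule with $a_i$ non-decreasing in $\eta_i$ is made DSIC by the payments $a_ic(\eta_i)-\int_0^{\eta_i}a_ic'$ of [Garg et al., 2012], which ignore the examples. So for $s=\infty$, *the DSIC-implementable rules are exactly the monotone ones*, even when negative payments are allowed.

For finite $s$, a fixed violation of monotonicity requires $BM^3=\Omega(s)$. A polynomial dependence on $s$, as in Theorem 3(a), is therefore unavoidable. For example, parities and conjunctions on $p$ bits both have VC dimension $\Theta(p)$. For parities, contracts of size $\tilde O(p^2)$ remove the monotonicity constraint. For conjunctions, this requires contracts or payments exponential in $p$.

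### 3.3 Optimal Auction Mechanism

In the known cost model, let $\mathrm{OPT}(\eta)$ be the minimum of $\sum_im_ic(\eta_i)$ over plans satisfying (1). This is the complete information cost. Every IR and PAC compatible mechanism pays at least $\mathrm{OPT}(\eta)$ in expectation.

**Algorithm 1 (Best Buy)** *Given bids $r_1,\dots,r_n$, select an annotator $i$ minimizing $c(r_i)/\psi(r_i)$. Buy $\lceil K/\psi(r_i)\rceil$ examples from her, and pay as in Theorem 3.*

**Theorem 5**

*(a) If $s<\infty$ and $K\ge m_0$, Best Buy is DSIC, rent-free and PAC compatible. At every type profile, its expected payment is at most $\mathrm{OPT}(\eta)+c(0)$.*

*(b) For every VC class, if $n\ge2$ and $K\ge m_1$, there is an EPIC, rent-free and PAC compatible mechanism with non-negative payments and expected total payment at most $\mathrm{OPT}(\eta)+(m_1+1)c(0)$.*

*(c) Suppose $s=\infty$ and the noise rates are i.i.d. from some prior. For every $n$, every DSIC, IR and PAC compatible mechanism has expected total payment at least*
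$$K\,c(\bar\eta)\big/\,\mathbb E\,\psi(\eta_1).$$

**Proof:** We have $\mathrm{OPT}\ge K\min_ic(\eta_i)/\psi(\eta_i)$, and rounding up adds at most one label. So (a) follows from Theorem 3(a). For (b), buy $m_1$ further examples from any other annotator and use Theorem 3(b).

For (c), Theorem 4 shows that $a_i$ is non-decreasing in $\eta_i$ when the other rates are fixed. Since $\psi$ is decreasing, Chebyshev's association inequality gives
$$K\le\sum_i\mathbb E[a_i\psi(\eta_i)]\le\mathbb E\,\psi(\eta_1)\sum_i\mathbb E\,a_i .$$
By IR, the expected total payment is at least $c(\bar\eta)\sum_i\mathbb E\,a_i$. Q.E.D.

Part (a) covers every finite class, which is the setting of [Garg et al., 2012], once $\epsilon$ is small enough. It needs neither a prior nor a regularity condition.

The gap between (b) and (c) is unbounded. Take $c(\eta)=1-\eta$ and $p=\psi(\bar\eta)$. Let each noise rate be $0$ with probability $p$, and $\bar\eta$ otherwise. As $n\to\infty$, the mechanism in (b) pays at most $K+m_1+2+o(1)$ in expectation, while every mechanism in (c) pays at least $K/(4p)$. For large $K$ the ratio is $\Omega(1/p)$, and $p\to0$ as $\bar\eta\to1/2$.

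*Remark:* A better learning algorithm cannot remove the unbounded loss of DSIC mechanisms relative to complete information. Let $D$ be a point mass where two concepts differ. The squared Hellinger affinity of the two resulting data distributions is $\prod_i(1-\psi(\eta_i))^{m_i}$. Their squared total variation distance is therefore at most $\sum_im_i\psi(\eta_i)$. So for $\epsilon<1$ and $\delta<1/2$, every PAC learner needs (1) with $(1-2\delta)^2$ in place of $K$. In the example, (c) then forces payment at least $(1-2\delta)^2/(4p)$. The complete information cost, for large $n$, stays bounded as $p\to0$.

### 3.4 Private Costs and Private Noise Rates

We now drop the known cost function, and assume $n\ge2$. The *score* of a type is $\sigma_i=c_i/\psi(\eta_i)$. If noise rates were public, the second score auction would hire the annotator of lowest score and pay her $K\sigma_{(2)}$, ignoring rounding. Here $\sigma_{(2)}$ is the second lowest score. This is the analogue of the benchmark in [Hu et al., 2026].

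To use an audit, we need a price that is smooth in the amount of information delivered. For $0<\tau\le1$, define the concave function
$$H(w)=\begin{cases}w,&0\le w\le1,\\ w-(w-1)^2/(2\tau),&1\le w\le1+\tau,\\1+\tau/2,&w\ge1+\tau.\end{cases}$$

**Algorithm 2 (Audited Second Score)** *Let $K'=K+1$ and $\Lambda=C/\tau$. Select a bidder of lowest score. Let $\hat\sigma$ be her bid score, $r$ her bid noise rate, and $\sigma$ the lowest score among the other bids. Put*
$$a=\frac{K'}{\psi(r)}\Big(1+\tau\Big(1-\frac{\hat\sigma}{\sigma}\Big)\Big),\qquad\Phi(\eta)=K'\sigma\,H\Big(\frac{a\,\psi(\eta)}{K'}\Big).$$
*Buy $\lfloor a\rfloor$ or $\lceil a\rceil$ examples from her, at random with mean $a$. Pay her $\Phi(r)\Pi$, where $\Pi$ is an $(r,(\log\Phi)'(r),\Lambda)$-audit.*

**Theorem 6**

*(a) If $s<\infty$ and $K\ge m_0(\Lambda)$, Algorithm 2 is DSIC, IR and PAC compatible. Its payments are non-negative, with expected total at most $(1+\tau/2)(K+1)\sigma_{(2)}$. In particular, for $K\ge Cs^2\log^2(2s)$, a suitable $\tau$ gives expected payment at most*
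$$\big(1+C/\sqrt K\big)\,K\sigma_{(2)}.$$

*(b) For every VC class, if $K\ge m_1(\Lambda)$, there is an EPIC, IR and PAC compatible mechanism with non-negative payments and expected total payment at most $(1+\tau/2)(K+1)\sigma_{(2)}+2c_{\max}m_1(\Lambda)$.*

**Proof:** The derivative of $u\mapsto\log H(e^u)$ is $wH'(w)/H(w)$, evaluated at $w=e^u$. It is continuous and lies in $[0,1]$. It is constant for $w\le1$ and for $w\ge1+\tau$, and $O(1/\tau)$-Lipschitz in between. Hence $|(\log\Phi)'|\le b_0$, and $(\log\Phi)'$ is $2\Lambda$-Lipschitz. So Theorem 1 and (3) apply.

Fix the other bids, and hence $\sigma$. Consider an annotator with true noise rate $\eta_i$ and true score $\sigma_i$. A losing bid gives her zero. By (3), a winning bid gives her at most
$$\Phi(\eta_i)-ac_i=K'\big(\sigma H(w)-\sigma_iw\big),\qquad w=a\psi(\eta_i)/K', \tag{11}$$
with equality if she reports her true noise rate.

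If $\sigma_i>\sigma$, then (11) is at most zero, because $H(w)\le w$. The truthful bid loses and is therefore optimal.

If $\sigma_i\le\sigma$, the concave expression (11) is maximized over $w\ge0$ where $H'(w)=\sigma_i/\sigma$. This holds at $w=1+\tau(1-\sigma_i/\sigma)$, which is the value produced by a truthful winning bid. The maximum is non-negative, since (11) vanishes at $w=0$. It is zero when $\sigma_i=\sigma$, so tie-breaking is immaterial. This proves DSIC and IR.

A truthful winner supplies at least $K'/\psi(\eta_i)-1\ge K/\psi(\eta_i)$ examples, so (1) holds. The payment bound follows from $H\le1+\tau/2$. For the last claim in (a), take $\Lambda$ to be a sufficiently small constant multiple of $\sqrt K$.

For (b), buy $m_1(\Lambda)$ additional examples from each of annotators 1 and 2 at price $c_{\max}$, regardless of the bids. Audit the winner by Theorem 2, using as the peer one of these two other than herself. The additional purchases add a non-negative, bid-independent term to utilities. So the argument above applies whenever the others are truthful. Q.E.D.

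Part (a) has no analogue for $s=\infty$. Fix the other bids. By Theorem 4, the intervals $[\inf_\eta a_i(c_i,\eta),\sup_\eta a_i(c_i,\eta)]$ have disjoint interiors for distinct costs $c_i$. So in any DSIC mechanism, for all but countably many $c_i$, an annotator's expected workload does not depend on her reported noise rate at all.

## 4 Conclusion

When payments can depend on the purchased examples, the price of information is governed by two parameters of the concept class. Finite VC dimension suffices to remove all information rent in ex post Nash equilibrium. Finite star number is necessary and sufficient for dominant strategy mechanisms to escape monotonicity, and it then allows zero rent as well.

The impossibility result concerns exact truthfulness, with plans fixed by the bids and a fresh point for each label. It does not cover gold labels, requested repeat labels, or pilot rounds. Three questions remain open: (1) the exact exponent of $s$ in the smallest contract size that permits an audit; (2) the classes for which audits can be computed in polynomial time, since our constructions are not efficient; and (3) the price of information when annotators can alter their labels as well as their bids.

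## References

D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2(4), 1988.

Y. Cai, C. Daskalakis, and C. Papadimitriou. Optimum statistical estimation with strategic data sources. In *COLT*, 2015.

J. Crémer and R. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*, 56(6), 1988.

D. Danau and A. Vinella. On the optimal use of correlated information in contractual design under limited liability. CESifo Working Paper 6974, 2018.

R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 11, 2010.

D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7(2), 1957.

D. Garg, S. Bhattacharya, S. Sundararajan, and S. Shevade. Mechanism design for cost optimal PAC learning in the presence of strategic noisy annotators. In *UAI*, 2012. arXiv:1210.4859.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

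L. H. Harper. Optimal assignments of numbers to vertices. *Journal of SIAM*, 12(1), 1964.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.

Y. Hu, M. J. Wainwright, and S. Bates. Buying data of unknown quality: Statistical information procurement auctions. arXiv:2604.08821, 2026.

Y. Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. In *SODA*, 2020.

Y. Liu and Y. Chen. Machine-learning aided peer prediction. In *EC*, 2017.

A. Manelli and D. Vincent. Optimal procurement mechanisms. *Econometrica*, 63(3), 1995.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34(5), 2006.

R. P. McAfee and P. Reny. Correlated information and mechanism design. *Econometrica*, 60(2), 1992.

R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

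A. Ramdas. Truthful and admissible principal–agent testing with nuisance parameters. arXiv:2610.41283, 2026.

M. Riordan and D. Sappington. Optimal contracts with public ex post information. *Journal of Economic Theory*, 45(1), 1988.

A. Wigderson and A. Yehudayoff. Population recovery and partial identification. In *FOCS*, 2012.
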